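# Rigidity of cone-quasiaffine vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X_0$ be an algebraically open convex subset of a real linear space, and let $K$ be a closed convex pointed cone with interior points in a space $Z$ of finite dimension $m\ge2$. Functions $g:X_0\to Z$ are studied for which both $g$ and $-g$ are $K$-quasiconvex. The only further assumption is that $g$ is radially continuous at one point whose level set has codimension at least two. All such functions are analytic near that point, on finite dimensional sections, if and only if the extreme directions of the polar cone do not lie in two hyperplanes. All of them become polynomial after a projective change of variable if and only if these directions do not lie in three hyperplanes of one pencil. The cones for which all of them are linear fractional are also characterized. For $m\ge3$ they include the Lorentz cones, the semidefinite cones and the generic polyhedral cones with at least $3m-3$ facets, and the last bound is sharp. The results are applied to directionally independent multipliers for vector problems with such constraints and a Gâteaux differentiable objective.

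**Keywords** Vector optimization · Quasiconvex vector functions · Quasiaffine functions · Linear fractional functions · Converse of Abel's theorem · Kuhn–Tucker conditions

**Mathematics Subject Classification** 26B25 · 90C29 · 90C46 · 53A60

## 1 Introduction

Throughout, $X$ is a real linear space and $X_0\subset X$ is a nonempty convex set which is algebraically open, that is, it meets every line in an open interval. The real space $Z$ has finite dimension $m\ge2$. The cone $K\subset Z$ is closed, convex and pointed, and has nonempty interior. Our starting point is the vector problem

$$\min\nolimits_C f(x),\qquad g(x)\in-K, \tag{1}$$

with $f:X_0\to Y$, $g:X_0\to Z$ and an ordering cone $C\subset Y$.

Ginchev [8] obtained optimality conditions for (1) in terms of Dini derivatives when $g$ is nonsmooth and $K$-quasiconvex. He showed that the multipliers must in general depend on the direction. His example [8, Example 8.4] has scalar data which are both quasiconvex and quasiconcave. Such functions, called here quasiaffine, take the place of the affine ones in quasiconvex programming. In particular they are the equality constraints admitted in the classical sufficient conditions [15].

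For the positive orthant, a quasiaffine vector function is a list of unrelated scalar ones, and it can be as rough as a monotone function. For another cone, quasiaffinity imposes one scalar condition for each extreme direction of the polar cone $K'$ [3], so there are more conditions than coordinates. We ask how much nonsmoothness and nonlinearity survive.

Functions of a single scalar quantity exist for every cone and have to be set aside. We therefore suppose that $g$ has a *regular point*, meaning a point of radial continuity whose level set has codimension at least two. No continuity is required elsewhere. For quasiaffine functions with a regular point we prove the following.

- They are all analytic near that point, on finite dimensional sections, exactly when the extreme directions of $K'$ cannot be covered by two hyperplanes (Theorem 4.1).
- They are all of the form $G((x-x^0)/\ell(x))$ on the whole of $X_0$, with $G$ polynomial and $\ell$ affine, exactly when these directions cannot be covered by three hyperplanes of one pencil (Theorem 5.2).
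- Whether they are all linear fractional is decided by the last condition together with the quadratic and cubic maps of two variables (Theorem 6.1). The answer is positive when $K'$ has no two-dimensional face (Theorem 6.2). For polyhedral cones the criterion is explicit (Theorem 7.1).

For example, a quasiaffine symmetric matrix function of order at least two which has a regular point is an affine matrix function divided by a positive affine scalar function. The constraint it defines is then a linear matrix inequality.

Scalar quasiaffine and pseudolinear functions have been described in [19,21], and vector problems with pseudolinear coordinates are treated in [7]. A rigidity theorem for a different two-sided notion, pseudomonotonicity of an operator and of its negative, is given in [4].

The closest earlier results belong to geometry. Graf and Sauer [9] showed that three families of straight level lines tied by a linear relation come from a cubic curve. This is a case of the converse of Abel's theorem, due to Lie and Darboux and extended in [10,12]; see also [5,16]. We use that theorem as a tool. Projective maps are characterized by finitely many families of lines in [2,18], and linear relations among ridge functions are known to force polynomials [17]. The theorem of Alexandrov and Zeeman [1,22] on order automorphisms of the Lorentz cone is a special case of Corollary 6.1 below. To our knowledge, the exact conditions on the cone given here, and the passage from one regular point to a global formula, are new. Nothing is claimed about functions which are only $K$-quasiconvex.

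## 2 Concepts of quasiaffinity and rigidity

We write $K'=\{\xi\in Z^*\mid\langle\xi,z\rangle\ge0\text{ for all }z\in K\}$ and denote by $E$ the set of nonzero vectors on the extreme rays of $K'$. Since $K$ is pointed and has interior points, $E$ generates $K'$ and spans $Z^*$. For $\xi\in Z^*$ we put $g_\xi=\langle\xi,g\rangle$.

**Definition 2.1** A function $g:X_0\to Z$ is $K$-quasiconvex [14] if the sets $g^{-1}(z-K)$, $z\in Z$, are convex. It is $K$-quasiaffine if $g$ and $-g$ are both $K$-quasiconvex.

A scalar function is quasiaffine when all its sublevel and superlevel sets are convex, or equivalently when it is monotone on every segment. Applying the theorem of Benoist, Borwein and Popovici to $g$ and $-g$ gives the following.

**Theorem 2.1** ([3], see also [8, Theorem 4.2]) *The function $g$ is $K$-quasiaffine if and only if $g_\xi$ is quasiaffine for every $\xi\in E$.*

**Definition 2.2** A point $x^0\in X_0$ is regular for $g$ if $g(x^0+tu)\to g(x^0)$ as $t\to0^+$ for every $u\in X$, and the affine hull of the level set $\{x\mid g(x)=g(x^0)\}$ has codimension at least two.

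*Example 2.1* Let $\varphi$ be a scalar quasiaffine function and let $\gamma:\mathbb R\to Z$ be any curve increasing with respect to $K$. Then $\gamma\circ\varphi$ is $K$-quasiaffine. So for no cone can smoothness be expected without a condition on the level sets.

**Definition 2.3** A function is linear fractional if it equals $N/\ell$, where $N:X\to Z$ and $\ell:X\to\mathbb R$ are affine and $\ell>0$ on $X_0$. The cone $K$ is rigid if, for all $X$ and $X_0$, every $K$-quasiaffine function with a regular point is linear fractional.

Linear fractional functions map segments onto segments or points, and they are quasiaffine for every cone. We shall use three conditions on $K$.

$(H_2)$ There are no linearly independent $w_1,w_2\in Z$ with $\langle\xi,w_1\rangle\langle\xi,w_2\rangle=0$ for all $\xi\in E$.

$(H_3)$ There are no linearly independent $w_1,w_2\in Z$ with $\langle\xi,w_1\rangle\langle\xi,w_2\rangle\langle\xi,w_1-w_2\rangle=0$ for all $\xi\in E$.

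$(Q)$ No nonzero quadratic form of rank at most three on $Z^*$ vanishes on $E$.

As $E$ spans $Z^*$, condition $(H_2)$ says that $E$ is not contained in the union of two proper subspaces. It follows from $(H_3)$.

## 3 Walls of scalar functions

In this section $U\subset\mathbb R^n$ is open and convex, and $\varphi:U\to\mathbb R$ is quasiaffine, possibly discontinuous.

**Definition 3.1** A hyperplane meeting $U$ is a wall of $\varphi$ if it can be written as $\{a=0\}$, with $a$ affine, so that $\varphi(y)\le\varphi(z)$ whenever $y,z\in U$ and $a(y)<0<a(z)$.

**Lemma 3.1**

(a) *The function $\varphi$ is locally bounded, and it is continuous outside countably many hyperplanes. If it agrees almost everywhere on an open set with a continuous function, then it agrees with it everywhere on that set.*

(b) *If $\varphi$ is not constant near $x$, then exactly one wall passes through $x$. Any sequence of walls through points $x^j\to x$ converges to it.*

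(c) *At the points of a wall $H$ lying in $U$, the function $\varphi$ has a limit from each side of $H$, and these two limits do not depend on the point. If $\varphi$ is radially continuous at one point of $H\cap U$, then it is constant on $H\cap U$.*

*Proof* Suppose that $U$ is split into two nonempty sets $\{\varphi\le c\}$, $\{\varphi>c\}$, or $\{\varphi<c\}$, $\{\varphi\ge c\}$. Both sets are convex. A hyperplane separating them is a wall, and it contains their common boundary in $U$.

(a) On a simplex, $\varphi$ lies between its least and greatest values at the vertices. This gives local boundedness. It also gives the last assertion, if we surround a point by small simplices with vertices in the set of agreement. A point of discontinuity lies on the boundary of $\{\varphi>c\}$ for some rational $c$, hence on one of countably many walls.

(b) The point $x$ is on the boundary of $\{\varphi>\varphi(x)\}$ or of $\{\varphi<\varphi(x)\}$, so a wall passes through it. Suppose that $\{a=0\}$ and $\{b=0\}$ are different walls through $x$, oriented as in Definition 3.1. For $y\in U\cap\{a<0<b\}$ and $z\in U\cap\{b<0<a\}$ we get $\varphi(y)\le\varphi(z)\le\varphi(y)$. Thus $\varphi$ is constant on the union of these two open sets, and hence on its convex hull. That hull is a neighbourhood of $x$, a contradiction. A limit of walls which passes through $x$ is a wall, so the convergence follows from uniqueness and compactness.

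(c) Put $\alpha=\sup_{a<0}\varphi$ and $\beta=\inf_{a>0}\varphi$. Let $x\in H\cap U$ and $z\in U$ with $a(z)>0$. The convex set $\{\varphi\le\varphi(z)\}$ contains $z$ and a neighbourhood of $x-\varepsilon(z-x)$ for small $\varepsilon>0$. Hence it contains a neighbourhood of $x$. Therefore $\varphi(x)\le\beta$, and the limit at $x$ from the positive side is $\beta$. Symmetrically, $\varphi(x)\ge\alpha$ and the other limit is $\alpha$. Radial continuity at one point of $H\cap U$ gives $\alpha=\beta$. □

We need the analytic wave front set $WF_x(\psi)\subset\mathbb R^n\setminus\{0\}$ of a distribution $\psi$ at a point $x$. Only the following standard facts are used [13, Sect. 8.4, in particular Theorems 8.4.5 and 8.4.8].

- The set $WF_x(\psi)$ is empty if and only if $\psi$ is given near $x$ by an analytic function.
- The wave front set of a linear combination lies in the union of those of its terms, and $WF_x(\bar\psi)=-WF_x(\psi)$.
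- Let $D$ be open and $\Gamma$ an open convex cone. Let $F$ be holomorphic on $\{x+iv\mid x\in D,\ v\in\Gamma,\ |v|<1\}$ with $|F(x+iv)|\le\mathrm{const}/|v|$. Then its boundary value $F_0$ satisfies $WF_x(F_0)\subset\Gamma'$ for $x\in D$, where $\Gamma'$ is the positive polar cone.

**Lemma 3.2** *If $\varphi$ is not constant near $x$, and $\nu$ is a unit normal to its wall through $x$, then $WF_x(\varphi)\subset\mathbb R\nu$.*

*Proof* Fix $0<\varepsilon<1/4$. By Lemma 3.1 there is a ball $D\subset U$ about $x$ on which $\varphi$ is bounded, and such that each wall meeting $D$ has a unit normal within $\varepsilon$ of $\nu$.

Let $I$ be the bounded interval of those $c$ for which $D\cap\{\varphi>c\}$ has neither zero nor full measure. For $c\in I$ this set coincides, up to a null set, with $D\cap\{a_c>0\}$, where $a_c$ is affine with unit gradient and $\{a_c=0\}$ is a wall. The sets decrease with $c$, so they vary continuously in measure outside a countable set of values. Hence $c\mapsto a_c$ is measurable. Writing $\mathbf 1$ for indicator functions, we have
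$$\varphi=\mathrm{const}+\int_I\mathbf 1_{\{a_c>0\}}\,dc\quad\text{almost everywhere on }D .$$

Choose $\sigma_c=\pm1$ with $|\sigma_c\nabla a_c-\nu|\le\varepsilon$, and let $\Gamma=\{v\mid\langle\nu,v\rangle>2\varepsilon|v|\}$. For $y\in D$ and $v\in\Gamma$ the imaginary part of $\sigma_ca_c(y+iv)$ is at least $\varepsilon|v|$. With the principal logarithm, the function
$$F(z)=\int_I\sigma_c\log\big(\sigma_ca_c(z)\big)\,dc$$
is therefore holomorphic on $D+i\Gamma$, and it is $O(1+|\log|v||)$ for $|v|<1$.

The function $\log|a_c(y)|$ is integrable on $I\times D$. By dominated convergence, $F(\cdot+iv)$ has a limit $F_0$ in $L^1(D)$ as $v\to0$, and
$$\operatorname{Im}F_0=\pi\int_I\sigma_c\mathbf 1_{\{\sigma_ca_c<0\}}\,dc=\mathrm{const}-\pi\varphi .$$
Thus $WF_x(\varphi)\subset\Gamma'\cup(-\Gamma')$. As $\varepsilon\to0$, the cone $\Gamma'$ shrinks to the ray through $\nu$. □

## 4 Analyticity

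Let $g$ be $K$-quasiaffine on an open convex set $U\subset\mathbb R^n$. We call $x$ a *crossing point* if for some $\xi,\eta\in E$ the functions $g_\xi$, $g_\eta$ are not constant near $x$ and have different walls through $x$.

**Lemma 4.1** *Every regular point is a crossing point. If $(H_2)$ holds, then the set of crossing points is open and $g$ is analytic on it.*

*Proof* Let $g$ be radially continuous at a point $x$ which is not a crossing point. Take a basis of $Z^*$ from $E$. Each of the corresponding functions $g_\xi$ is either constant near $x$ or has one and the same wall $H$ through $x$. By Lemma 3.1(c), $g$ is constant on a neighbourhood of $x$ in a hyperplane. So $x$ is not regular.

Now assume $(H_2)$ and let $x$ be a crossing point. Fix any hyperplane $H$ through $x$, with normal $\nu$. Let
$$N=\{\xi\in Z^*\mid \nu,-\nu\notin WF_x(g_\xi)\}.$$
Let $S$ be the span of those $\xi\in E$ for which $g_\xi$ is not constant near $x$ and has $H$ as a wall. Both are subspaces, and $E\subset N\cup S$ by Lemma 3.2. So one of them is $Z^*$.

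Suppose that $S=Z^*$. Choose $\eta\in E$ such that $g_\eta$ is not constant near $x$ and has a wall $H'\ne H$ through $x$. By Lemma 3.2 the set $WF_x(g_\eta)$ is normal to $H'$, and it is also normal to $H$ because $\eta\in S$. Hence it is empty, and by Lemma 3.1(a) the function $g_\eta$ is continuous near $x$.

By Lemma 3.1(c), $g_\eta$ is constant on $H'\cap U$. It is also constant on $H$ near $x$, being a linear combination of functions with constant one-sided limits on $H$. Its level set through $x$ is convex, so it contains a neighbourhood of $x$, a contradiction.

Thus $N=Z^*$ for every $H$, and all the sets $WF_x(g_\xi)$ are empty. Lemma 3.1(a), applied to a basis from $E$, shows that $g$ is analytic on a ball about $x$. The two functions whose walls cross at $x$ are then not constant near any point of this ball. By Lemma 3.1(b) their walls remain different near $x$. □

**Theorem 4.1** *The following are equivalent.*

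(a) *The cone $K$ satisfies $(H_2)$.*

(b) *Every $K$-quasiaffine function with a regular point $x^0$ is analytic near $x^0$ on each finite dimensional affine subspace through $x^0$.*

*Proof* Assume (a). There is a two-dimensional plane $\Pi_0$ meeting the affine hull of the level set of $x^0$ only at $x^0$. If $M\supset\Pi_0$ is a finite dimensional affine subspace, then $X_0\cap M$ is open in $M$ and $x^0$ is regular for the restriction of $g$. Lemma 4.1 applies. Every finite dimensional affine subspace lies in such an $M$, which proves (b).

Suppose that $w_1,w_2$ violate $(H_2)$, and put
$$g(x)=\min(x_1,2x_1)\,w_1+x_2w_2,\qquad x\in\mathbb R^2. \tag{2}$$
For $\xi\in E$ the function $g_\xi$ is a monotone function of one coordinate. So $g$ is $K$-quasiaffine. It is continuous and injective, but not differentiable at $0$. □

## 5 Rationality

We use the following classical result.

**Theorem 5.1** (Converse of Abel's theorem [10], [16, Chap. 4]) *Let $\gamma_1,\dots,\gamma_r$ be germs of smooth holomorphic curves in $\mathbb{CP}^n$, $n\ge2$, meeting a hyperplane $H_0$ transversally at distinct points. For $H$ near $H_0$ put $\pi_i(H)=H\cap\gamma_i$. Let $\hat\omega_i\not\equiv0$ be holomorphic 1-forms on $\gamma_i$ with $\sum_i\pi_i^*\hat\omega_i=0$. Then the germs lie on an algebraic curve of degree $r$, and the $\hat\omega_i$ are restrictions of a rational 1-form on that curve.*

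This theorem allows curves of any degree, and integrals with logarithmic terms and many poles. The next lemma shows that $(H_3)$ excludes all these possibilities. Its third step uses the flag colouring of a projective space, in which no line carries three colours (compare [11]).

**Lemma 5.1** *Let $(H_3)$ hold. Let $g$ be analytic and $K$-quasiaffine on an open ball $D\subset\mathbb R^n$ containing a crossing point. Then there is an affine function $\ell\not\equiv0$ such that, for each $\xi\in E$,*
$$g_\xi=p_\xi(a_\xi/\ell)\quad\text{on }D\setminus\{\ell=0\},$$
*where $a_\xi$ is affine and $p_\xi$ is a polynomial in one variable.*

*Proof* Let $V=\{dg_\xi\mid\xi\in Z^*\}$. Divide the nonzero forms $dg_\xi$, $\xi\in E$, into classes, putting two forms in the same class when their exterior product vanishes identically. By analyticity this is an equivalence relation. For a class $F$ let $V_F$ be its span. The spaces $V_F$ span $V$, and $V_F\cap V_{F'}=\{0\}$ for $F\ne F'$.

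Where $dg_\xi\ne0$, $\xi\in E$, the level surface of $g_\xi$ coincides locally with its wall, by Lemma 3.1(c). Two walls which differ at a crossing point differ also nearby, so there are at least two classes.

Each linear functional on $V$ has the form $dg_\xi\mapsto\langle\xi,w\rangle$ with $w\in Z$. Hence $(H_3)$ gives:

$(*)$ There are no independent functionals $w_1,w_2$ on $V$ such that, on each $V_F$, one of $w_1$, $w_2$, $w_1-w_2$ vanishes.

$1^0$. *After the removal of any two classes, the remaining ones still span $V$.*

Otherwise some $w_1\ne0$ vanishes on all classes except $F$ and $F'$, and we may suppose that it is nonzero on $V_F$. Define $w_2$ to be zero on $V_F$. On $V_{F'}$ let it equal $w_1$ if $w_1$ is nonzero there, and let it be any nonzero functional otherwise. Extend $w_2$ from $V_F\oplus V_{F'}$ to $V$. Then $w_1,w_2$ are independent and contradict $(*)$.

$2^0$. *The level hyperplanes of each class $F$ belong to a pencil $\Lambda_F$, and each form in $V_F$ is a rational differential in the parameter of this pencil.*

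Regard hyperplanes as points of the dual projective space. Those passing through $x$ form a hyperplane $x^\vee$ of that space. Take $dg_\xi\in F$ and a point $x$ with $dg_\xi(x)\ne0$. For $y$ near $x$ let $h_F(y)$ be the level hyperplane through $y$.

The values of $h_F$ form a smooth analytic arc transversal to $x^\vee$. Indeed, take a direction $e$ transversal to $h_F(x)$. The hyperplane $h_F(x+te)$ has the equation $\langle\nabla g_\xi(x+te),y-x-te\rangle=0$, and at $y=x$ the left side has a simple zero at $t=0$.

A form $\omega\in V_F$ is closed and satisfies $\omega\wedge dg_\xi=0$. So it is locally an analytic function of $g_\xi$ times $dg_\xi$. In other words $\omega=h_F^*\hat\omega$ for an analytic form $\hat\omega$ on the arc.

Consider a relation
$$\omega_1+\dots+\omega_r=0,\qquad 0\ne\omega_i\in V_{F_i}, \tag{3}$$
with distinct classes $F_i$. For $x$ in an open dense subset of $D$, the points $h_{F_i}(x)$ are defined and distinct. After complexification, Theorem 5.1 puts the $r$ arcs on a curve of degree $r$ and makes the forms $\hat\omega_i$ rational.

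An irreducible component containing $\delta\ge1$ of the arcs is not contained in $x^\vee$ and meets it in at least $\delta$ points. By Bézout's theorem its degree is at least $\delta$. The numbers $\delta$ add up to $r$. Hence the degree is exactly $\delta$, and the component meets $x^\vee$ only in the corresponding points $h_{F_i}(x)$.

By $1^0$, any nonzero $\omega\in V_F$ occurs in a relation (3). Let $\mathcal C$ be the irreducible curve containing the arc of $F$. If $\deg\mathcal C\ge2$, then $\mathcal C$ also contains the arc of another class $F'$. By $1^0$ again, $\omega$ occurs in a second relation which does not involve $F'$. Move $x$ slightly, so that the points $h_{F''}(x)$ of the second relation and the point $h_{F'}(x)$ are all defined and distinct. Then $h_{F'}(x)\in\mathcal C\cap x^\vee$, contrary to the preceding paragraph applied to the second relation.

So $\mathcal C$ is a line, and it is real because it contains a real arc. This is the pencil $\Lambda_F$. Locally $\omega=\rho(a/b)\,d(a/b)$, with $\rho$ rational and with real affine functions $a,b$ spanning the pencil. By analytic continuation the formula holds on $D$ wherever its right side is defined. It follows that $\Lambda_F$ depends only on $F$, and that distinct classes have distinct pencils.

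$3^0$. *There are no residues.*

We may now regard $V$ as a space of closed rational forms on $\mathbb{CP}^n$. The poles of a form in $V_F$ lie along hyperplanes of the complexified pencil $\Lambda_F$. Let $\mathcal P$ be the finite set of all polar hyperplanes of $V$, including the hyperplane at infinity if it is one.

For $L\in\mathcal P$, the forms without a pole along $L$ make up a proper subspace of $V$. By $1^0$ at least two classes have poles along $L$. So $L$ is the common member of two different real pencils, and therefore it is real.

Let $\operatorname{Res}_L\omega$ be $1/(2\pi i)$ times the integral of $\omega$ over a small loop around a generic point of $L$. For $\omega\in V_F$ this is the usual residue of $\hat\omega$ at $L$ if $L\in\Lambda_F$, and it is zero otherwise. So $\operatorname{Res}_L$ is a real linear functional on $V$.

Suppose that $\operatorname{Res}_L\ne0$. By $1^0$ it is nonzero on $V_F$ and on $V_{F'}$ for two different classes. Put
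$$w_1=\operatorname{Res}_L,\qquad w_2=\sum_{L'\in\mathcal P\cap\Lambda_F}\operatorname{Res}_{L'} .$$
On $V_F$ we have $w_2=0$ by the residue theorem. Let $F''\ne F$. If $L\in\Lambda_{F''}$, then $\Lambda_{F''}\cap\Lambda_F=\{L\}$, so $w_2=w_1$ on $V_{F''}$. If $L\notin\Lambda_{F''}$, then $w_1=0$ on $V_{F''}$. The restrictions to $V_F$ and $V_{F'}$ show that $w_1,w_2$ are independent. This contradicts $(*)$.

Consequently each form in $V_F$ is the differential of a rational function of the parameter of $\Lambda_F$.

$4^0$. *There is only one polar hyperplane.*

Suppose that $L,L'\in\mathcal P$ are different, and let $\Lambda$ be the pencil they span. Let $W$ be the sum of those $V_F$ for which $L\notin\Lambda_F$ or $\Lambda_F=\Lambda$. Define $W'$ in the same way with $L'$. Every $V_F$ lies in $W$ or in $W'$. By $(H_2)$ one of these spaces is $V$, say $W=V$.

By $1^0$ there are a class $F$ with $\Lambda_F\ne\Lambda$ and a form $d\varphi\in V_F$ with a pole along $L$. Since $d\varphi\in W$, there is a rational function $\psi$ of the parameter of $\Lambda$ such that $\varphi-\psi$ has no pole along $L$.

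Take affine coordinates with $L$ at infinity. The pencils $\Lambda_F$ and $\Lambda$ become two different families of parallel hyperplanes. So we may write $\varphi=\rho_1(y_1)$ and $\psi=\rho_2(y_2)$ with $\rho_1,\rho_2$ rational. For generic $v$, the difference $\rho_1(tv_1)-\rho_2(tv_2)$ is bounded as $t\to\infty$. Since $v_1$ and $v_2$ vary independently, the polynomial part of $\rho_1$ is constant. Then $\varphi$ has no pole along $L$, a contradiction.

A nonconstant rational function has a pole, so $\mathcal P$ consists of exactly one real hyperplane. Let $\ell$ be an affine function defining it, constant if the hyperplane is at infinity. For $\xi\in E$, a nonconstant $g_\xi$ is a rational function of some $a_\xi/\ell$ whose only pole is at infinity. Hence it is a polynomial in $a_\xi/\ell$. □

We come to the main result.

**Theorem 5.2** *The following are equivalent.*

(a) *The cone $K$ satisfies $(H_3)$.*

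(b) *Every $K$-quasiaffine function $g:X_0\to Z$ with a regular point $x^0$ has the form*
$$g(x)=G\Big(\frac{x-x^0}{\ell(x)}\Big),\qquad x\in X_0, \tag{4}$$
*where $\ell$ is affine and positive on $X_0$, $\ell(x^0)=1$, and $G:X\to Z$ is a polynomial in finitely many linear forms.*

*In this case $\deg G\le m-1$. Moreover, for every $\xi\in E$ there are a linear form $\theta_\xi$ on $X$ and a polynomial $p_\xi$ in one variable such that*
$$\langle\xi,G(y)\rangle=p_\xi(\theta_\xi(y)). \tag{5}$$

*Proof* Suppose that $w_1,w_2$ violate $(H_3)$. On the open positive quadrant put
$$g(x)=(\log x_1)\,w_1-(\log x_2)\,w_2 . \tag{6}$$
For $\xi\in E$ the function $g_\xi$ is a multiple of $\log x_1$, $\log x_2$ or $\log(x_1/x_2)$. So $g$ is $K$-quasiaffine. It is continuous and injective, but not rational. Thus (b) implies (a). From now on assume (a).

$1^0$. *The finite dimensional case.* Let $R$ be the connected component of the set of crossing points which contains $x^0$. By Lemmas 4.1 and 5.1 and analytic continuation, the formulas of Lemma 5.1 hold on $R\setminus\{\ell=0\}$.

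Take two nonconstant functions $g_\xi=p(a/\ell)$ and $g_\eta=q(b/\ell)$ from different classes. Then $a,b,\ell$ are linearly independent. The walls of $g_\xi$ through generic points of $R$ have the form $\{a=t\ell\}$. By Lemma 3.1(c), $g_\xi$ is constant on the whole intersection of such a wall with $X_0$. Two walls carrying different values cannot meet in $X_0$, so $X_0$ does not meet $\{a=\ell=0\}$.

Let $x\in X_0\cap\operatorname{cl}R$. If $\ell(x)=0$, then $a(x)\ne0$ and $g_\xi$ is unbounded near $x$, contrary to Lemma 3.1(a). Thus $\ell(x)\ne0$. The functions $g_\xi,g_\eta$ are not constant near $x$, and by Lemma 3.1(b) their walls through $x$ are
$$\{\ell(x)\,a=a(x)\,\ell\}\quad\text{and}\quad\{\ell(x)\,b=b(x)\,\ell\}.$$
These are different. So $x$ is a crossing point and belongs to $R$.

By connectedness $R=X_0$, and $\ell$ has no zero there. Normalize $\ell(x^0)=1$. Since $a_\xi-a_\xi(x^0)\ell$ is a linear form in $x-x^0$, we obtain (5) after shifting the argument of $p_\xi$. Taking a basis of $Z^*$ from $E$ gives (4).

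$2^0$. *Arbitrary $X$.* Apply $1^0$ to each finite dimensional affine subspace $M\supset\Pi_0$, where $\Pi_0$ is as in the proof of Theorem 4.1. The normalized denominator $\ell_M$ is unique, since it defines the only polar hyperplane of the nonconstant rational map $g|_M$ in the projective closure of $M$. So the functions $\ell_M$ agree under inclusion and define an affine function $\ell$ on $X$. The polynomials then agree as well and define a map $G:X\to Z$.

If $\langle\xi,G\rangle$, $\xi\in E$, is not constant, choose $v$ such that $p_\xi(t)=\langle\xi,G(tv)\rangle$ is not constant. On each finite dimensional subspace containing $v$, formula (5) holds with a unique linear form satisfying $\theta_\xi(v)=1$. These forms agree and define $\theta_\xi$ on $X$. Using a basis from $E$ we see that $G$ is a polynomial in at most $m$ linear forms.

$3^0$. *The degree.* Let $d=\deg G\ge1$. Call $\theta_\xi$, $\xi\in E$, a *leading form* if $\langle\xi,G\rangle$ has degree $d$. Fix a leading form $\theta$, and let $S$ be the subspace of those $\xi\in Z^*$ for which $\langle\xi,G\rangle$ is a function of $\theta$. It is proper, because $x^0$ is regular. By $(H_2)$ the set $E\setminus S$ spans $Z^*$.

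Comparing terms of degree $d$, we find that $\theta^d$ is a linear combination of $d$-th powers of leading forms not proportional to $\theta$. The $d$-th powers of at most $d+1$ pairwise nonproportional linear forms are linearly independent, as one sees by restricting to a generic plane and using a Vandermonde determinant. So there are at least $d+2$ pairwise nonproportional leading forms. Their $d$-th powers span a space of dimension at least $d+1$, which is a linear image of $Z^*$. Hence $d+1\le m$. □

*Remark 5.1* When $(H_3)$ fails, (6) is only the simplest transcendental example. Abel's theorem for a smooth plane cubic gives, on a small disc, three elliptic integrals with straight level lines and $\varphi_1+\varphi_2+\varphi_3=0$; see [9,16]. Then $\varphi_1w_1+\varphi_2w_2$ is $K$-quasiaffine. We do not give a complete list of the quasiaffine functions for such cones.

## 6 Rigid cones

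The substitution $y=(x-x^0)/\ell(x)$ in (4) is of the type used by Charnes and Cooper [6]. It is injective and takes segments to segments. So $G$ is $K$-quasiaffine near $0$ on each finite dimensional subspace. If $\deg G=1$, then $g$ is linear fractional.

**Theorem 6.1** *The cone $K$ is rigid if and only if it satisfies $(H_3)$ and no polynomial map $\mathbb R^2\to Z$ of degree two or three is injective and $K$-quasiaffine on an open disc. Conditions $(H_3)$ and $(Q)$ together are sufficient for rigidity.*

*Proof* Neither (6) nor a polynomial of degree two or three is linear fractional. This proves necessity.

Suppose that $(H_3)$ holds and $K$ is not rigid. Theorem 5.2 gives a map $G$ of degree $d\ge2$. By step $3^0$ of its proof, there are three pairwise nonproportional leading forms $\theta_1,\theta_2,\theta_3$. Choose a two-dimensional subspace $\Pi$ on which they remain pairwise nonproportional, and a basis $u,v$ of $\Pi$ with all $\theta_i(u)\ne0$. Let $\Phi$ be the symmetric $d$-linear map associated with the part of $G$ of degree $d$. By (5),
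$$\langle\xi,\Phi(y^1,\dots,y^d)\rangle=c_\xi\,\theta_\xi(y^1)\cdots\theta_\xi(y^d),\qquad\xi\in E .$$

If $d=2$, the restriction of $G$ to a small disc in $\Pi$ is quadratic and $K$-quasiaffine. It is injective, since two of its scalar components are strictly monotone functions of $\theta_1$ and $\theta_2$.

If $d\ge3$, consider the cubic map $y\mapsto\Phi(u,\dots,u,y,y,y)$ on $\Pi$. Its components for $\xi\in E$ are multiples of $\theta_\xi^3$, with nonzero coefficients for $\theta_1$ and $\theta_2$. So it is $K$-quasiaffine and injective. This proves the criterion.

Finally, for $j=0,1,2$ let $w_j$ be the value of $\Phi$ at $d-j$ copies of $u$ and $j$ copies of $v$. Then
$$\langle\xi,w_0\rangle\langle\xi,w_2\rangle-\langle\xi,w_1\rangle^2=0,\qquad\xi\in E. \tag{7}$$
The three ratios $\theta_i(v)/\theta_i(u)$ are distinct, so $w_0,w_1,w_2$ are independent by a Vandermonde determinant. The form in (7) has rank three, and $(Q)$ fails. □

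Condition $(Q)$ is not necessary. It fails for the real semidefinite cones, which are covered by the next theorem.

**Theorem 6.2** *If $K'$ has no two-dimensional face, then $K$ is rigid. In particular the Lorentz cones with $m\ge3$ are rigid, and so are the cones of positive semidefinite real symmetric or complex Hermitian matrices of order at least two.*

*Proof* We first show that
$$E\cap w^\perp\text{ spans }w^\perp\quad\text{whenever }w\notin K\cup(-K). \tag{8}$$
For such $w$ the hyperplane $w^\perp$ meets the interior of $K'$. So it is spanned by the extreme rays of the pointed cone $K'\cap w^\perp$. Let $\xi$ generate one of these rays, and let $F$ be the face of $K'$ with $\xi$ in its relative interior. Then $\xi$ is in the relative interior of $F\cap w^\perp$, whose dimension is at least $\dim F-1$. Hence $\dim F\le2$. By hypothesis $\dim F=1$, so $\xi\in E$. This proves (8).

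Since $K$ is closed and pointed, every two-dimensional subspace of $Z$ contains a nonempty relatively open set of vectors outside $K\cup(-K)$. If $w_1,w_2$ violated $(H_3)$, we could choose such a vector $w$ in their span, not proportional to $w_1$, $w_2$ or $w_1-w_2$. Then $E\cap w^\perp\subset w_1^\perp\cap w_2^\perp$, contrary to (8). So Theorem 5.2 applies to every $K$-quasiaffine function with a regular point.

Let $\langle\xi,G\rangle$, $\xi\in E$, be nonconstant. By regularity there is a nonconstant $\langle\eta,G\rangle$, $\eta\in E$, with $\theta_\eta$ independent of $\theta_\xi$. Restrict $G$ to a two-dimensional subspace $\Pi$ on which these forms are independent. For generic $y\in\Pi$ near $0$, the numbers $p_\xi'(\theta_\xi(y))$ and $p_\eta'(\theta_\eta(y))$ are nonzero. Then $G'(y)$ is injective on $\Pi$, and $w=G'(y)u\notin K\cup(-K)$ for all $u$ in a nonempty open subset of $\Pi$.

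For $\zeta\in E\cap w^\perp$, the function $t\mapsto\langle\zeta,G(y+tu)\rangle$ is monotone near $0$ and has zero derivative at $0$. So its second derivative vanishes there. By (8), $G''(y)(u,u)$ is a multiple of $w$. Applying $\xi$ and $\eta$ gives
$$\frac{p_\xi''(\theta_\xi(y))}{p_\xi'(\theta_\xi(y))}\,\theta_\xi(u)=\frac{p_\eta''(\theta_\eta(y))}{p_\eta'(\theta_\eta(y))}\,\theta_\eta(u)$$
on a nonempty open set of vectors $u$. Since the forms are independent, $p_\xi''(\theta_\xi(y))=0$. Hence $p_\xi$ is affine, and $\deg G=1$.

The listed cones are self-dual. The nonzero faces of the Lorentz cone have dimension $1$ or $m$. Those of the matrix cones have dimension $r(r+1)/2$ or $r^2$, where $r$ is a rank. □

**Corollary 6.1** *Let $K$ be rigid and $\dim X\ge2$. Let $g:X_0\to Z$ be injective, and let all the sets $g^{-1}(z+K)$ and $g^{-1}(z-K)$, $z\in Z$, be convex. Then $g$ is linear fractional. If $X_0=X$, then $g$ is affine.*

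*Proof* By Lemma 3.1(a), the restriction of $g$ to any nonempty plane section of $X_0$ has a point of continuity. This point is regular for the restriction, which is therefore linear fractional. Thus $g$ is radially continuous, all its points are regular, and rigidity applies. An affine function positive on $X$ is constant. □

An order automorphism of $Z$ takes translates of $\pm K$ to translates of $\pm K$. For the Lorentz cone, Corollary 6.1 thus contains the result of [1,22] that such maps are affine.

*Example 6.1* Let $Z$ consist of the polynomials in $s$ of degree at most $m-1$, where $m\ge3$. Let $K$ be the cone of those nonnegative on $[0,1]$. Then $E$ consists of the positive multiples of the evaluations at points of $[0,1]$. Condition $(H_3)$ holds, because a nonzero polynomial has finitely many zeros. The function $g(x)=(x_1+sx_2)^{m-1}$ is injective and $K$-quasiaffine on the open positive quadrant. So $(H_3)$ alone does not give rigidity, and the bound on the degree in Theorem 5.2 is attained.

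## 7 Polyhedral ordering cones

**Theorem 7.1** *A polyhedral cone $K$ is rigid if and only if it satisfies $(H_3)$ and $(Q)$.*

*Proof* By Theorem 6.1 it remains to treat the case where $(H_3)$ holds and a nonzero form of rank at most three vanishes on $E$. The form is indefinite because $E$ spans $Z^*$, and its rank is three by $(H_2)$. Up to sign it is the form in (7), with independent $w_0,w_1,w_2$. Put
$$g(x)=x_1^2w_0+2x_1x_2w_1+x_2^2w_2 .$$
By (7), each $g_\xi$, $\xi\in E$, equals $\pm\theta_\xi^2$ for a linear form $\theta_\xi$. The nonzero forms $\theta_\xi$ have only finitely many different kernels. On a disc avoiding them, $g$ is injective and $K$-quasiaffine. So $K$ is not rigid. □

A cone with $k$ facets is described by a $k$-tuple of generators of the extreme rays of $K'$. These tuples form an open subset of $(Z^*)^k$.

**Theorem 7.2** *Let $m\ge3$. If $k\ge3m-3$, the tuples describing nonrigid cones with $k$ facets lie in a proper algebraic subset of $(Z^*)^k$. If $k=3m-4$, they contain a nonempty open set.*

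*Proof* Up to a factor, the nonzero quadratic forms of rank at most three form a semialgebraic family of dimension $3m-4$. The cubic forms in $(H_3)$ depend, up to a factor, on at most $2m-1\le3m-4$ parameters. For each form, the $k$-tuples of its zeros form a set of dimension at most $k(m-1)$. By Theorem 7.1, the nonrigid tuples lie in a semialgebraic set of dimension at most $3m-4+k(m-1)$. This is less than $km$ when $k\ge3m-3$.

Let $k=3m-4$, and take $q_0(\xi)=\xi_1\xi_3-\xi_2^2$ in coordinates on $Z^*$. Near $q_0$ the forms of rank three make up a manifold whose tangent space $T$ at $q_0$ has dimension $k+1$ and contains $q_0$. A quadratic form vanishing at all points $(1,t,t^2,\xi_4,\dots,\xi_m)$ is a multiple of $q_0$. Hence, for $k$ generic points of this kind, evaluation maps $T$ onto $\mathbb R^k$.

These points also span $Z^*$ and have distinct parameters $t_i$. They generate a pointed cone, since $\xi_1=1$ at each of them. Each spans an extreme ray, as the functional $\xi_3-2t_i\xi_2+t_i^2\xi_1$ vanishes at the $i$-th point and is positive at the others. By the implicit function theorem, every nearby tuple lies in the zero set of a form of rank three. So $(Q)$ fails on an open set. □

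*Example 7.1* For $m=3$ the extreme rays of $K'$ correspond to the vertices of a convex $k$-gon in the projective plane, and a line contains at most two vertices.

- If $k\le4$, then $(H_2)$ fails and nonsmooth functions like (2) occur.
- If $k=5$, quasiaffine functions are analytic near regular points but may be transcendental.
- If $k=6$, the cone is rigid unless the vertices lie on a conic or can be joined in pairs by three concurrent lines.
- If $k\ge7$, the cone is rigid unless the vertices lie on a conic.

## 8 The optimization problem

We return to (1). Let $Y$ be finite dimensional and let $C$ be a closed convex cone with nonempty interior. As in [8], a feasible point $x^0$ is a *global w-minimizer* if no feasible $x$ satisfies $f(x)-f(x^0)\in-\operatorname{int}C$. It is a *radial w-minimizer* if this holds on an initial segment of each ray from $x^0$.

We suppose that $f$ is Gâteaux differentiable at $x^0$, in the sense that the directional derivative $f'(x^0,u)$ exists and is linear in $u$. Then $C$-pseudoconvexity at $x^0$ means that $f(x)-f(x^0)\in-\operatorname{int}C$ implies $f'(x^0,x-x^0)\in-\operatorname{int}C$. The optimality condition with directionally independent multipliers is

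$$\begin{gathered}\exists\,(\xi,\eta)\in C'\times K',\quad(\xi,\eta)\ne(0,0),\quad\langle\eta,g(x^0)\rangle=0,\\ \langle\xi,f'(x^0,u)\rangle+\langle\eta,g'(x^0,u)\rangle\ge0\quad\text{for all }u\in X.\end{gathered} \tag{9}$$

**Theorem 8.1** *Let $g$ be $K$-quasiaffine, and let $f$ be Gâteaux differentiable at the feasible point $x^0$.*

(a) *If $(H_2)$ holds and $x^0$ is a radial w-minimizer which is regular for $g$, then* (9) *holds.*

(b) *Let $K$ be rigid and let $g$ have a regular point somewhere in $X_0$. Then the feasible set is $\{x\in X_0\mid N(x)\in-K\}$ for an affine map $N$. Suppose also that $g(\bar x)\in-\operatorname{int}K$ for some $\bar x$, and that $f$ is $C$-pseudoconvex at $x^0$. Then $x^0$ is a global w-minimizer if and only if* (9) *holds with $\xi\ne0$.*

*Proof* (a) By Theorem 4.1, $g'(x^0,\cdot)$ exists and is linear. No $u$ satisfies both $f'(x^0,u)\in-\operatorname{int}C$ and $g(x^0)+g'(x^0,u)\in-\operatorname{int}K$. Indeed, for such $u$ and small $t>0$ we would have
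$$g(x^0+tu)=(1-t)g(x^0)+t\big(g(x^0)+g'(x^0,u)+o(1)\big)\in-K$$
and $f(x^0+tu)-f(x^0)\in-\operatorname{int}C$.

Separating the affine set of pairs $(f'(x^0,u),\,g(x^0)+g'(x^0,u))$ from $-\operatorname{int}(C\times K)$ gives a nonzero $(\xi,\eta)\in C'\times K'$ which is nonnegative on these pairs. Taking $u=0$ and using feasibility gives $\langle\eta,g(x^0)\rangle=0$, and (9) follows.

(b) We have $g=N/\ell$, which gives the first assertion. With $\ell(x^0)=1$ we can write
$$g(x)=g(x^0)+g'(x^0,x-x^0)/\ell(x).$$
At a w-minimizer the argument in (a) gives (9). If $\xi=0$, the linear function $\langle\eta,g'(x^0,\cdot)\rangle$ vanishes. Then $\langle\eta,g\rangle\equiv0$, which is impossible at $\bar x$.

Conversely, let (9) hold with $\xi\ne0$. For feasible $x$ the displayed formula gives $\langle\eta,g'(x^0,x-x^0)\rangle\le0$, hence $\langle\xi,f'(x^0,x-x^0)\rangle\ge0$. By pseudoconvexity, $f(x)-f(x^0)\notin-\operatorname{int}C$. □

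The last example adapts [8, Example 8.4]. It shows that part (a) fails for every cone violating $(H_2)$.

*Example 8.1* Let $w_1,w_2$ violate $(H_2)$. The exposed rays of $K'$ are dense among its extreme rays by Straszewicz's theorem [20, Theorem 18.6], so they span $Z^*$. Choose $\eta^0$ on an exposed ray with $\langle\eta^0,w_1\rangle\ne0$. Then $\langle\eta^0,w_2\rangle=0$, and after rescaling $w_1$ we have $\langle\eta^0,w_1\rangle=1$. Take $z^0\in-K$ with $K'\cap(z^0)^\perp=\mathbb R_+\eta^0$.

Put $X_0=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$ and
$$f(x)=-x_1,\qquad g(x)=z^0+\min(x_1,2x_1)\,w_1+x_2w_2 .$$
The function $g$ is $K$-quasiaffine and all its points are regular. Applying $\eta^0$ shows that feasible points have $x_1\le0$, so $x^0=0$ is a global minimizer.

In (9) we must have $\eta=\lambda\eta^0$ with $\lambda\ge0$. The directions $u=(\pm1,0)$ give $\lambda\ge\xi$ and $\xi\ge2\lambda$. Hence $\xi=\lambda=0$, and (9) fails.
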